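# Quasi-Optimal Error Estimates and Sharp Recovery Rates for a Parameter Estimation Problem of Bilinear Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least squares finite element recovery of the coefficient $u$ in $-\mathrm{div}(A\nabla y)+uy=f$ on a convex polygon, from an observation of $y$ with $L^2$ error $\delta$. The state vanishes on the boundary and may change sign. We assume that the source is of finite type (for example, nonzero and analytic up to the boundary) and that the true coefficient lies strictly between two prescribed finite bounds. The control mesh is quasi-uniform, sufficiently fine, and coarser than the state mesh by at least a fixed factor.

We prove a Céa-type estimate for the error in the true coefficient in every $L^s$ norm, $2\le s\le\infty$. It needs no penalty, no source condition and no second-order condition. It holds for global minimizers and for all stationary points whose misfit is below a mesh-independent threshold. For coefficients in Sobolev spaces, a suitable choice of the two meshes gives a rate in $\delta$ that matches a lower bound valid for every reconstruction method.

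## 1. Introduction

Optimal control problems of bilinear type are a standard model of parameter estimation. Yang, Chang and Liu [19] discretized such a problem on independent meshes for the state and the control, and derived a priori and superconvergence estimates. For later work see [4, 9, 14]. These results fix the penalty parameter $\alpha>0$ and compare the discrete control with a solution of the penalized problem. They do not say how close the computed control is to the *true* parameter $u^\dagger$, which is the quantity the model is meant to estimate.

The main obstacle is that $u^\dagger$ enters the equation multiplied by the true state $z$. The state vanishes on the boundary, vanishes faster at corners, and may have nodal lines if $f$ changes sign. The source condition of Engl, Kunisch and Neubauer [6] requires $u^\dagger$ to agree with the initial guess on all these zeros. One may instead let the control mesh do the regularizing, as Falk [7] did for a diffusion coefficient. However, least squares projection can diverge even for linear ill-posed problems [17]. The classical route to its quasi-optimality [15] uses a norm equivalence in a Sobolev scale, and the zeros of $z$ destroy this equivalence. Recent work on regularization by discretization for this problem [13] concentrates on computable relaxations. For a related continuous problem with sign-changing solutions, Hölder stability was proved by Alessandrini [1].

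The closest finite element result known to us is that of Jin, Lu, Quan and Zhou [12]. For $u^\dagger\in H^2(\Omega)$ and an $H^1$ penalty, they bound the $L^2$ error weighted by $z$ by $C\delta^{1/4}$. They remove the weight when $z\ge c\,\mathrm{dist}(\cdot,\partial\Omega)^\beta$, at the price of dividing the exponent by $1+2\beta$. For $f\ge c>0$ they verify $\beta=2$, which gives $\delta^{1/20}$.

In this paper we determine the sharp rate in two dimensions and show that the two-mesh scheme of [19], with two-sided bounds on the control, attains it. Let $h$ and $h_U$ be the sizes of the state and control meshes. Let $\sigma(r)$ be the smallest value of $\sup|z|$ over discs of radius $r$ centered in $\bar\Omega$. Under the assumptions listed in the abstract, we prove

$$\|u_h-u^\dagger\|_{L^2}\le C\Big(\inf_{v\in U^h}\|u^\dagger-v\|_{L^2}+\frac{\delta+h^2}{h_U^2\,\sigma(h_U)}+\frac{\alpha}{h_U^4\,\sigma(h_U)^2}\Big)\tag{1.1}$$

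for all $\delta\ge0$ and $\alpha\ge0$. Thus the zeros of the state amplify the noise, but they do not amplify the approximation error of the control space $U^h$.

If $u^\dagger\in H^t(\Omega)$, the controls have degree $t-1$, and the zeros of $f$ have order at most $\nu$, then (1.1) gives the rate $\delta^{t/(t+\nu+4)}$. For each $\nu$ there are problems on which no method does better. For bounded $f\ge c>0$ and $u^\dagger\in H^2(\Omega)$ the rate is $\delta^{1/3}$, and it is $\delta^{1/2}$ in the weighted norm.

A global stability estimate does not give (1.1). The misfit produced where $|z|$ is large can far exceed the whole signal produced near a zero of $z$, and we must show that it does not spread there. We do this by a decay estimate on shrinking discs for the nonlinear discrete optimality system, using an energy that contains the multiplier of the control constraints.

Several ingredients are classical. The iteration is of the kind used in partial regularity theory [10], stopped at the smallest scale as in [2]. The cut-off arguments follow [16], and the passage from locality to $L^s$ bounds is in the spirit of [5]. Replacing a degenerate weight by its local maximum is an idea familiar from [8].

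Sections 2 and 3 describe the problem and its discretization. Section 4 studies the state near its zeros. Section 5 contains the error estimates and a uniqueness theorem. Optimal rates and some applications are given in Section 6.

## 2. Optimal Control Problem

Let $\Omega\subset\mathbb R^2$ be a convex polygon of diameter $d$. We write $\|\cdot\|_D$ for the norm of $L^2(D)$, and omit $D$ when $D=\Omega$. Let $A\in[W^{1,\infty}(\Omega)]^{2\times2}$ be symmetric and uniformly positive definite, and put

$$Lv=-\mathrm{div}(A\nabla v),\qquad a(v,\phi)=(A\nabla v,\nabla\phi).$$

Let $\lambda_L$ be the first Dirichlet eigenvalue of $L$. Fix $-\lambda_L<b_1<b_2<\infty$ and set

$$K=\{v\in L^2(\Omega):\ b_1\le v\le b_2\}.$$

Since $b_1$ may be negative, every bounded nonnegative coefficient lies strictly inside some such set.

Let $f\in L^2(\Omega)$, $f\neq0$. For $v\in K$, let $y(v)\in H_0^1(\Omega)$ solve $(L+v)y(v)=f$. The operators $L+v$ are uniformly coercive. By [11, Theorem 3.2.1.2], they are isomorphisms from $H^2(\Omega)\cap H^1_0(\Omega)$ onto $L^2(\Omega)$ with uniformly bounded inverses.

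The true parameter, the true state and the data satisfy

$$u^\dagger\in K,\qquad z=y(u^\dagger),\qquad \|y_d-z\|\le\delta .$$

For $\alpha\ge0$, the control problem OCP is

$$\min_{v\in K}\ \tfrac12\|y(v)-y_d\|^2+\tfrac\alpha2\|v\|^2 .\tag{2.1}$$

Note that $\|z\|_{L^\infty}$ is bounded above and below uniformly in $u^\dagger\in K$. The lower bound follows from $(f,\phi)=(z,(L+u^\dagger)\phi)$ with a fixed test function $\phi$.

For $x\in\bar\Omega$, let $\Omega_r(x)=\Omega\cap B_r(x)$. This set is convex, and for $r\le d$ it contains a disc of radius $cr$, where $c$ depends only on $\Omega$. Define

$$M(x,r)=\sup_{\Omega_r(x)}|z|,\qquad \sigma(r)=\min_{x\in\bar\Omega}M(x,r),\qquad F(x,r)=\|f\|_{L^\infty(\Omega_r(x))}.$$

The only structural property of $z$ used in the error analysis is a Bernstein inequality: $z$ is Lipschitz and, for some $\mu\ge1$,

$$r\|\nabla z\|_{L^\infty(\Omega_r(x))}\le\mu M(x,r)\qquad\forall x\in\bar\Omega,\ 0<r\le d.\tag{B}$$

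In Section 4 we derive (B) from a condition on the known source alone.

**Definition 2.1.** A nonzero $f\in L^\infty(\Omega)$ is *of type* $\nu\ge0$ if there is $c>0$ with the following property. For $x\in\bar\Omega$, $0<r\le d$ and $R\ge r$, the set $\Omega_r(x)$ contains a disc of radius $cr$ on which one of the functions $f$, $-f$ is at least $c(r/R)^\nu F(x,R)$.

A bounded $f\ge c>0$ is of type $0$.

A function $f\in C^\nu(\bar\Omega)$ with $\sum_{|j|\le\nu}|\partial^jf|>0$ on $\bar\Omega$ is of type $\nu$, whatever its sign. To see this, put $S(r)=\sum_{|j|\le\nu}r^{|j|}|\partial^jf(x)|\ge cr^\nu$. Then $F(x,R)\le CS(R)\le C(R/r)^\nu S(r)$. By equivalence of norms on polynomials, the Taylor polynomial of degree $\nu$ at $x$ has modulus at least $cS(r)$ on a disc of radius $cr$ in $\Omega_r(x)$. The Taylor remainder is $o(r^\nu)$ uniformly in $x$. This proves the claim for $r$ up to some $r_0$, and for larger $r$ we use the disc found for $r_0$.

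In particular, every nonzero $f$ that is analytic near $\bar\Omega$ is of finite type.

## 3. Finite Element Approximation

Let $T^h$ be a shape-regular conforming triangulation of $\Omega$ with largest diameter $h$. Let $V^h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions, with nodal interpolant $I_h$.

Let $T^h_U$ be a second triangulation, shape-regular and quasi-uniform, with largest diameter $h_U$. The two meshes need not be nested. We call the elements of $T_U^h$ *cells*. Let $U^h$ consist of the discontinuous piecewise polynomials of degree $k\ge0$ on $T_U^h$, and put $K^h=K\cap U^h$. The $L^2$ projection $\pi$ onto $U^h$ is stable in every $L^s$ norm on each cell.

For $v\in K$, let $y_h(v)\in V^h$ be the Galerkin approximation of $y(v)$. The discrete problem OCP$^h$ is

$$\min_{v\in K^h}J_h(v),\qquad J_h(v)=\tfrac12\|y_h(v)-y_d\|^2+\tfrac\alpha2\|v\|^2.\tag{3.1}$$

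For $k=0$ this is the scheme of [19], with $K$ in place of $\{v\ge0\}$. Since $K^h$ is compact, a minimizer exists. Each minimizer $u_h$, together with some $y_h,p_h\in V^h$, satisfies

$$\begin{aligned}
&\text{(a)}\quad a(y_h,\phi)+(u_hy_h,\phi)=(f,\phi)&&\forall\phi\in V^h,\\
&\text{(b)}\quad a(\phi,p_h)+(u_hp_h,\phi)=(y_h-y_d,\phi)&&\forall\phi\in V^h,\\
&\text{(c)}\quad (\alpha u_h-y_hp_h,v-u_h)\ge0&&\forall v\in K^h.
\end{aligned}\tag{3.2}$$

Any $u_h\in K^h$ that satisfies (3.2) is called a *stationary point*.

If $\psi\in H^2(\Omega)\cap H_0^1(\Omega)$ and $\psi_h$ is its Galerkin approximation for $L$, or for $L+v$ with $v\in K$, then (see [3])

$$\|\psi-\psi_h\|+h\|\nabla(\psi-\psi_h)\|\le Ch^2\|\psi\|_{H^2}.\tag{3.3}$$

A *cut-off at scale $R$* is a smooth function $\zeta$ with $0\le\zeta\le1$ and $|D^j\zeta|\le CR^{-j}$ for $j=1,2$.

**Lemma 3.1.** *Let $\zeta$ be a cut-off at scale $R\ge h$, and let $S$ be the union of the elements of $T^h$ that meet its support. For $v,\phi\in V^h$, put $[v]=R^{-1}\|\nabla v\|_S+R^{-2}\|v\|_S$. Then*

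$$\|\zeta v-I_h(\zeta v)\|\le C\min\{h^2[v],\ hR^{-1}\|v\|_S\},\tag{3.4}$$

$$|a(I_h(\zeta v),\phi)-a(v,I_h(\zeta\phi))|\le C[v]\,\|\phi\|_S.\tag{3.5}$$

*Proof.* On each element $T$ we have $\|D^2(\zeta v)\|_T\le C(R^{-1}\|\nabla v\|_T+R^{-2}\|v\|_T)$. The elementwise interpolation and inverse estimates give (3.4). They also give

$$|a(\zeta v-I_h(\zeta v),\phi)|\le C[v]\|\phi\|_S,\qquad \|\nabla(\zeta\phi-I_h(\zeta\phi))\|\le CR^{-1}\|\phi\|_S.$$

Integration by parts shows that

$$a(\zeta v,\phi)-a(v,\zeta\phi)=-\big(2A\nabla\zeta\cdot\nabla v+v\,\mathrm{div}(A\nabla\zeta),\,\phi\big).$$

These three relations imply (3.5). □

## 4. The State Near Its Zeros

### 4.1. The Bernstein inequality

**Theorem 4.1.** *Let $f$ be of type $\nu$. Then (B) holds and $\sigma(r)\ge cr^{\nu+2}$ for $r\le d$, with $\mu$ and $c$ independent of $u^\dagger\in K$.*

*Proof.* We first collect two local estimates. We then prove a doubling property by a scaling argument of the kind used in [18].

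*First step.* Test the state equation with a cut-off at scale $r$ that is supported in the disc of Definition 2.1 and equals one on the concentric disc of half the radius. Moving all derivatives onto the cut-off, we obtain

$$r^2(r/R)^\nu F(x,R)\le CM(x,r),\qquad r\le d,\ R\ge r.\tag{4.1}$$

Taking $R=d$ gives the lower bound for $\sigma$.

Since $\Omega$ is a convex polygon and $A$ is Lipschitz, there is $s_0>2$ such that $\|v\|_{W^{2,s}}\le C\|Lv\|_{L^s}$ for $v\in H_0^1(\Omega)$ and $s\in\{2,s_0\}$; see [11, Section 5.2]. Put $S=M(x,2r)+r^2F(x,2r)$. Caccioppoli's inequality gives $\|\nabla z\|_{\Omega_{7r/4}(x)}\le CS$. The regularity estimate with $s=2$, applied to $z$ times a cut-off, and Sobolev's inequality give $\|\nabla z\|_{L^{s_0}(\Omega_{3r/2}(x))}\le Cr^{2/s_0-1}S$. Repeating this with $s=s_0$ and Morrey's inequality, we find

$$r\|\nabla z\|_{L^\infty(\Omega_r(x))}\le C\big(M(x,2r)+r^2F(x,2r)\big).\tag{4.2}$$

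*Second step.* At each corner $x_c$, measure the interior angle after the linear change of variables that turns $A(x_c)$ into the identity. Choose $\beta>\nu+2$ such that $\beta\omega/\pi$ is not an integer when $\omega$ is one of these angles or $\omega=\pi$. We claim that, uniformly in $u^\dagger\in K$ and $x\in\bar\Omega$,

$$M(x,R)\le C(R/r)^\beta M(x,r),\qquad 0<r\le d,\ R\ge r.\tag{4.3}$$

Together with (4.1) and (4.2), this proves (B).

Suppose that (4.3) fails. Then there are states $z_j$, points $x_j$ and radii $r_j\le R_j\le d$ with the following properties, where $M_j(R)=\sup_{\Omega_R(x_j)}|z_j|$. The radius $R_j$ maximizes $R^{-\beta}M_j(R)$ over $R\ge r_j$, and

$$\varepsilon_j=(R_j/r_j)^\beta M_j(r_j)/M_j(R_j)\to0.$$

Since $M_j(r_j)\ge cr_j^\beta$ and $M_j\le C$, we have $R_j\to0$. Extend $z_j$ by zero and set $Z_j(x)=z_j(x_j+R_jx)/M_j(R_j)$. By the choice of $R_j$,

$$\sup_{B_1(0)}|Z_j|=1,\qquad |Z_j(x)|\le\max\{|x|^\beta,\varepsilon_j\}.$$

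By (4.1), the source in the rescaled equation is at most $Ct^\nu\varepsilon_j$ on $B_t(0)$ for $t\ge1$. By (4.2), the $Z_j$ are uniformly Lipschitz on bounded sets.

Pass to a subsequence along which $x_j$ converges, $Z_j\to Z$ locally uniformly, and the rescaled domains converge to a set $D$ with $0\in\bar D$. The set $D$ is the plane, a half-plane or a sector, and in the last case $x_j$ tends to a corner. After a linear change of variables, $Z$ is harmonic in $D$ and vanishes outside $D$. Moreover $Z\not\equiv0$ and $|Z(x)|\le C|x|^\beta$.

If $D$ is a sector of angle $\omega$, map it onto a half-plane by the power $\pi/\omega$. The inverse map is Hölder continuous with exponent $\omega/\pi$. In the other two cases put $\omega=\pi$ and use the identity map. We obtain a harmonic function $W$ on the plane, or on a half-plane with zero boundary values, such that

$$|W(\eta)|\le C|\eta-\eta_0|^{\beta\omega/\pi},$$

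where $\eta_0$ is the image of $0$. By reflection and Liouville's theorem, $W$ is a polynomial of degree at most $\beta\omega/\pi$. It vanishes at $\eta_0$ to order at least $\beta\omega/\pi$. This number is not an integer, so $W=0$. The contradiction proves (4.3). □

### 4.2. Two local inequalities

From now on we assume (B). By convexity of $\Omega$, the Lipschitz function $M(x,\cdot)$ satisfies $\partial_rM\le\mu M/r$ almost everywhere. Hence

$$M(x,R)\le(R/r)^\mu M(x,r),\qquad0<r\le R.\tag{4.4}$$

In particular $\sigma>0$. Shrinking $\Omega_r(x)$ by the factor $1/(4\mu)$ towards a maximum point of $|z|$, and using (B), we see that for $r\le d$

$$\Omega_r(x)\ \text{contains a disc of radius } cr\ \text{on which } |z|\ge\tfrac12M(x,r).\tag{4.5}$$

Put $m(x)=M(x,h_U)$. Then $m\ge|z|$ and $m\ge\sigma(h_U)$. By (4.4),

$$2^{-\mu}m\le M(x,r)\le(2r/h_U)^\mu m\quad\text{on }\Omega_r(x),\qquad r\ge h_U.\tag{4.6}$$

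In particular, $m$ varies by a bounded factor on each cell.

**Lemma 4.1.** *There is $N_0\ge4$ such that, for $N_0h_U\le r\le d$, $B=\Omega_r(x)$ and $\psi\in H^2(B)$,*

$$\|\psi\|_B+r\|\nabla\psi\|_B\le Cr^2\|D^2\psi\|_B+\frac{C}{rM(x,r)}\sum_{\tau\subset B}\|\pi(z\psi)\|_{L^1(\tau)}.$$

*Proof.* Write $M=M(x,r)$. Choose an affine function $\ell$ with

$$\|\psi-\ell\|_B+r\|\nabla(\psi-\ell)\|_B\le Cr^2\|D^2\psi\|_B.$$

Let $D$ be the union of the cells contained in the disc of (4.5). If $N_0$ is large, $D$ contains the concentric disc of half the radius. By (B), $|\nabla(z\ell)|\le Cr^{-1}M\|\ell\|_{L^\infty(B)}$ on $B$. Therefore

$$cr^2M\|\ell\|_{L^\infty(B)}\le\|z\ell\|_{L^1(D)}\le\|\pi(z\ell)\|_{L^1(D)}+Crh_UM\|\ell\|_{L^\infty(B)}.$$

For large $N_0$ the last term is absorbed on the left. Moreover

$$\|\pi(z\ell)\|_{L^1(D)}\le\|\pi(z\psi)\|_{L^1(D)}+CrM\|\psi-\ell\|_B.$$

Since $\|\ell\|_B+r\|\nabla\ell\|_B\le Cr\|\ell\|_{L^\infty(B)}$, the lemma follows. □

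**Lemma 4.2.** *Let $h/h_U$ be sufficiently small. Suppose that $v\in U^h$, $\eta\in V^h$ and $q\in L^2(\Omega)$ satisfy $a(\eta,\phi)=(q-vz,\phi)$ for all $\phi\in V^h$. Then on each cell $\tau$,*

$$\|h_U^2mv\|_\tau\le C\big(\|\eta\|_\tau+h_U^2\|q\|_\tau\big).$$

*Proof.* Let $m_\tau=\max_\tau m$. Apply (4.5) to the inscribed disc of $\tau$ and use (4.4). This gives a disc $D\subset\tau$ of radius $ch_U$ on which $\pm z\ge cm_\tau$, with a fixed sign.

Let $\zeta$ be a cut-off at scale $h_U$ that is supported in the concentric disc $\frac12D$ and equals one on $\frac14D$. Put $\phi=\pm\zeta v$. Equivalence of norms on polynomials gives

$$(vz,\phi)\ge cm_\tau\|v\|_\tau^2,\qquad\|\phi\|_{H^2}\le Ch_U^{-2}\|v\|_\tau.$$

We have $\|\phi-I_h\phi\|\le C(h/h_U)^2\|v\|_\tau$. For small $h/h_U$, all elements of $T^h$ that meet the support of $\phi$ lie in $\tau$, and thus $(vz,I_h\phi)\ge cm_\tau\|v\|^2_\tau$. By the interpolation and inverse estimates,

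$$|a(\eta,I_h\phi)|\le|(\eta,L\phi)|+|a(\eta,\phi-I_h\phi)|\le Ch_U^{-2}\|\eta\|_\tau\|v\|_\tau .$$

Testing the equation with $I_h\phi$ completes the proof. □

## 5. A Priori Error Estimates

In this section we assume (B) and, for some $\gamma>0$,

$$b_1+\gamma\le\pi u^\dagger\le b_2-\gamma.\tag{5.1}$$

For piecewise constant controls, (5.1) holds for every measurable $u^\dagger$ with $b_1+\gamma\le u^\dagger\le b_2-\gamma$.

All constants depend only on $\Omega$, $A$, $f$, $b_1$, $b_2$, $k$, $\gamma$, $\mu$ and the regularity constants of the meshes. We call a stationary point *$\kappa$-admissible* if it is a global minimizer of (3.1) or satisfies $\|y_h-y_d\|\le\kappa$.

### 5.1. Quasi-optimality

**Theorem 5.1.** *Assume (B) and (5.1). There are $\kappa>0$ and $C$ with the following property. Let $h_U\le\kappa$, $h\le\kappa h_U$, $\delta\ge0$ and $\alpha\ge0$. Then every $\kappa$-admissible stationary point satisfies, for $2\le s\le\infty$,*

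$$\|u_h-u^\dagger\|_{L^s}\le C\Big(\inf_{v\in U^h}\|u^\dagger-v\|_{L^s}+\frac{\delta+h^2}{h_U^{3-2/s}\sigma(h_U)}+\frac\alpha{h_U^4\sigma(h_U)^2}\Big).\tag{5.2}$$

*Moreover,*

$$\|z(u_h-u^\dagger)\|\le C\Big(\inf_{v\in U^h}\|u^\dagger-v\|+\frac{\delta+h^2}{h_U^2}+\frac\alpha{h_U^4\sigma(h_U)^2}\Big).\tag{5.3}$$

The proof rests on two lemmas, for which we need some notation. Let $z_h=y_h(u^\dagger)$ and $p=p_h$, and put

$$e=y_h-z_h,\qquad w=u_h-\pi u^\dagger,\qquad\rho=u^\dagger-\pi u^\dagger,\qquad\lambda=\alpha u_h-\pi(y_hp).$$

The sources of error are collected in

$$\xi=|y_d-z|+|z-z_h|,\qquad g=\xi+h_U^2m|\rho|+\frac{\alpha}{h_U^2m}.$$

By (3.3), $\|\xi\|\le\delta+Ch^2$. Both $|w|$ and $|\rho|$ are at most $b_2-b_1$. Both $|y_h-z|$ and $|y_h-y_d|$ are at most $|e|+\xi$.

Subtracting the equations for $y_h$ and $z_h$ gives

$$a(e,\phi)+(u^\dagger e,\phi)=-((w-\rho)y_h,\phi)\qquad\forall\phi\in V^h.\tag{5.4}$$

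Apply Lemma 4.2 with $v=w$, $\eta=e$ and $q=\rho z-u^\dagger e-(w-\rho)(y_h-z)$. On each cell this yields

$$\|h_U^2m(|w|+|\rho|)\|_\tau\le C(\|e\|_\tau+\|g\|_\tau).\tag{5.5}$$

If $\lambda\ne0$ on $\tau$, take in (3.2)(c) the function equal to $\pi u^\dagger-\gamma\lambda/\|\lambda\|_{L^\infty(\tau)}$ on $\tau$ and to $u_h$ elsewhere. It belongs to $K^h$ by (5.1). We get $(\lambda,w)_\tau\le-\gamma\|\lambda\|_\tau^2/\|\lambda\|_{L^\infty(\tau)}$. Hence, on every cell,

$$(\lambda,w)_\tau\le-c\|\lambda\|_{L^1(\tau)}.\tag{5.6}$$

Fix $x\in\bar\Omega$ and define the local energy

$$Y(R)=\int_{\Omega_R(x)}\big(e^2+g^2+R^{-2}|\nabla p|^2+R^{-4}p^2+|\lambda|\big).$$

**Lemma 5.1.** *Let $h/h_U\le1$ be as small as Lemma 4.2 requires. For each $\varepsilon>0$ there are $N_\varepsilon$ and $C_\varepsilon$ such that every stationary point satisfies, for $N_\varepsilon h_U\le R\le d$,*

$$Y(R)\le\Big(\varepsilon+C_\varepsilon\frac{Y(8R)^{1/2}}{R^3M(x,R)}\Big)Y(8R)+C_\varepsilon\|g\|^2_{\Omega_{8R}(x)}.\tag{5.7}$$

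*Proof.* Let $N\ge N_0$ and $N^3h_U\le R\le d$. Constants written $C_N$ may depend on $N$, and those written $C$ do not. Put

$$D_j=\Omega_{jR}(x),\qquad X=Y(8R)^{1/2},\qquad G=\|g\|_{D_8}\le X.$$

By (5.5),

$$\|h_U^2m(|w|+|\rho|)\|_{D_4}\le CX.\tag{5.8}$$

*First step: a Poincaré inequality for the co-state.* Let $\chi$ be a cut-off at scale $R$ that equals one on $B_{5R}(x)$ and is supported in $B_{6R}(x)$. The function $p_\chi=I_h(\chi p)$ equals $p$ on $D_4$. By Lemma 3.1 and (3.2)(b),

$$|a(p_\chi,\phi)|\le|(y_h-y_d-u_hp,I_h(\chi\phi))|+CX\|\phi\|\le CX\|\phi\|\qquad\forall\phi\in V^h.$$

So $a(p_\chi,\cdot)$ is represented on $V^h$ by a function of $L^2$ norm at most $CX$. Thus $p_\chi$ is the Galerkin approximation, for $L$, of some $\psi\in H^2(\Omega)\cap H^1_0(\Omega)$ with $\|\psi\|_{H^2}\le CX$. Define

$$\Psi=|D^2\psi|+h^{-1}|\nabla(\psi-p_\chi)|+h^{-2}|\psi-p_\chi|+g,\qquad\Lambda=|\lambda|+(|e|+\xi)|p|.$$

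By (3.3) and the definition of $Y$,

$$\|\Psi\|_{D_4}\le CX,\qquad\|\Lambda\|_{L^1(D_4)}\le CX^2.\tag{5.9}$$

For $N_0h_U\le r\le R$, choose a maximal $r/2$-separated set $\{x_i\}$ in $D_3$. Put $B_i=\Omega_r(x_i)$ and $M_i=M(x_i,r)$. The sets $B_i$ lie in $D_4$ and have bounded overlap. Each cell that meets $D_3$ lies in one of them. We have

$$\pi(z\psi)=\alpha u_h-\lambda+\pi\big((z-y_h)p\big)+\pi\big(z(\psi-p)\big).$$

Also $\alpha r/M_i\le Ch_U^2\|g\|_{B_i}$, by (4.6). Since $h\le h_U\le r$, Lemma 4.1 gives

$$Q_i:=\|p\|_{B_i}+r\|\nabla p\|_{B_i}\le Cr^2\|\Psi\|_{B_i}+\frac{C}{rM_i}\|\Lambda\|_{L^1(B_i)}.\tag{5.10}$$

We shall use (5.10) with two different radii. First take $r=R/N$. By (4.4), $M(x,R)\le(4N)^\mu M_i$. Summing the squares in (5.10) and using (5.9), we obtain

$$P:=R^{-2}\|p\|_{D_3}+R^{-1}\|\nabla p\|_{D_3}\le\frac CNX+C_N\frac{X^2}{R^3M(x,R)}.\tag{5.11}$$

We also have the trivial bounds $P\le CX$ and $\|p\|_{D_3}\le d^2P$.

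*Second step: a localized duality argument.* Let $\zeta$ be a cut-off at scale $R$ that equals one on $B_{3R/2}(x)$ and is supported in $B_{2R}(x)$. Let $\bar\zeta$ be its cellwise mean. Then $\bar\zeta=1$ on $D_1$, $\bar\zeta=0$ outside $D_3$, and $|\zeta-\bar\zeta|\le CN^{-3}$.

By (3.4),

$$\|e\|^2_{D_1}\le(y_h-y_d,I_h(\zeta e))+CN^{-3}X^2+CGX.$$

Using (3.2)(b), (3.5) and (5.4) in turn, we find

$$(y_h-y_d,I_h(\zeta e))\le a(e,I_h(\zeta p))+CPX\le-((w-\rho)y_h,I_h(\zeta p))+CPX.$$

By (3.4), $\|\zeta p-I_h(\zeta p)\|\le Ch^2P$. By (5.8), $\|(w-\rho)y_h\|_{D_3}\le Ch_U^{-2}X$. So replacing $I_h(\zeta p)$ by $\zeta p$ costs at most $CPX$. Since $w$ and $\rho$ are bounded, replacing $y_h$ by $z$ in any part of the resulting expression also costs at most $CPX$. Therefore

$$\|e\|_{D_1}^2\le I_1+I_2+I_3+C(PX+GX+N^{-3}X^2),\tag{5.12}$$

where

$$I_1=-(\bar\zeta w,y_hp),\qquad I_2=(\bar\zeta\rho,zp),\qquad I_3=-((\zeta-\bar\zeta)(w-\rho),zp).$$

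*Third step: the three terms.* Since $\bar\zeta w\in U^h$, we have $I_1=(\bar\zeta w,\lambda-\alpha u_h)$. Note that $\alpha|w|\le g\,h_U^2m|w|$. Hence (5.6) and (5.8) give

$$I_1\le-c\|\lambda\|_{L^1(D_1)}+CGX.\tag{5.13}$$

For $I_2$ and $I_3$ we use the covering with $r=Nh_U$. The function $\rho$ has mean zero on each cell, and $\|\nabla(zp)\|_{B_i}\le\mu M_iQ_i/r$ by (B). The Poincaré inequality on cells and (5.10) yield

$$|I_2|\le\frac CN\sum_iM_i\|\rho\|_{B_i}Q_i\le\frac CN\sum_i\Big(r^2M_i\|\rho\|_{B_i}\|\Psi\|_{B_i}+\frac{\|\rho\|_{B_i}}r\|\Lambda\|_{L^1(B_i)}\Big).$$

By (4.6), $r^2M_i\|\rho\|_{B_i}\le C_N\|g\|_{B_i}$. Since $\rho$ is bounded, $\|\rho\|_{B_i}\le Cr$. With (5.9) this gives

$$|I_2|\le C_NGX+CN^{-1}X^2.\tag{5.14}$$

For $I_3$ we pair the first term of (5.10) with (5.8), and the second term with the bound $\|m(w-\rho)\|_{B_i}\le CrM_i$. Thus

$$|I_3|\le CN^{-3}\sum_i\|m(w-\rho)\|_{B_i}Q_i\le CN^{-3}(N^2X^2+X^2).\tag{5.15}$$

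Inserting (5.13)–(5.15) into (5.12) bounds $\|e\|^2_{D_1}+\|\lambda\|_{L^1(D_1)}$. The remaining part of $Y(R)$ is at most $G^2+P^2\le GX+CPX$. Hence

$$Y(R)\le CN^{-1}X^2+CPX+C_NGX.$$

Now insert (5.11), fix $N$ large, and apply Young's inequality to the last term. This proves (5.7) with $N_\varepsilon=N^3$. □

We iterate (5.7) in terms of the normalized quantities

$$\Theta(R)=\frac{Y(R)^{1/2}}{R^3M(x,R)},\qquad\Gamma(R)=\frac{\|g\|_{\Omega_R(x)}}{R^3M(x,R)}.$$

**Lemma 5.2.** *There are $\kappa>0$, $\gamma_0>0$ and $N_1\ge2$ such that the following holds under the assumptions of Theorem 5.1. If $N_1h_U\le R_0\le d$ and $\Gamma_0:=\sup_{R\ge R_0}\Gamma(R)\le\gamma_0$, then $\Theta(R_0)\le C\Gamma_0$.*

*Proof.* Put $E=8^{3+\mu}$, $\varepsilon=1/(8E^2)$ and $N_1=N_\varepsilon$. By (4.4) and (5.7),

$$\Theta(R)^2\le\Big(\frac18+C_\varepsilon E^3\Theta(8R)\Big)\Theta(8R)^2+C_\varepsilon E^2\Gamma(8R)^2.$$

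Hence there are $\theta_0>0$ and $C_1$ such that, for $R_0\le R\le d$,

$$\Theta(8R)\le\theta_0\quad\Longrightarrow\quad\Theta(R)\le\tfrac12\Theta(8R)+C_1\Gamma_0.\tag{5.16}$$

We start the iteration at $R=d$, where $\Omega_d(x)=\Omega$. Let $\varrho=\|y_h-y_d\|$. We have

$$\|\xi\|+\alpha\le C\|g\|\le C\Gamma_0,\qquad\|e\|\le\varrho+\|\xi\|,\qquad\|p\|_{H^1}\le C\varrho,\qquad\|\lambda\|_{L^1}\le C(\alpha+\varrho).$$

Consequently $\Theta(d)^2\le C(\varrho+\varrho^2+\Gamma_0+\Gamma_0^2)$.

Either $\varrho\le\kappa$, or $u_h$ is a global minimizer. In the second case put $e'=y_h(\pi u^\dagger)-z_h$. Since $\rho$ is bounded and has mean zero on each cell,

$$c\|e'\|^2_{H^1}\le(\rho,z_he')\le Ch_U\|\nabla(z_he')\|_{L^1}\le Ch_U\|e'\|_{H^1}.$$

The inequality $J_h(u_h)\le J_h(\pi u^\dagger)$ then gives $\varrho\le C(\kappa+\Gamma_0+\Gamma_0^{1/2})$.

In both cases, small $\kappa$ and $\gamma_0$ ensure that $\Theta(d)\le\theta_0$ and $2C_1\gamma_0\le\theta_0$. Since $\Theta(8d)\le\Theta(d)$, (5.16) with $R=d$ gives $\Theta(d)\le2C_1\Gamma_0$. By induction, $\Theta(8^{-j}d)\le2C_1\Gamma_0$ as long as $8^{-j}d\ge R_0$. For the last such $j$, (4.4) gives $\Theta(R_0)\le C\Theta(8^{-j}d)$. □

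*Proof of Theorem 5.1.* Decrease $\kappa$ so that $N_1\kappa\le d$. Let $x$ lie in a cell $\tau$, and take $R_0=N_1h_U$. We claim that

$$|w(x)|\le C\Gamma_0.\tag{5.17}$$

If $\Gamma_0>\gamma_0$, this follows from $|w|\le b_2-b_1$. Otherwise Lemma 5.2 gives $\|e\|_\tau+\|g\|_\tau\le Ch_U^3m(x)\Gamma_0$. Then (5.17) follows from (5.5) and the inverse estimate $|w(x)|\le Ch_U^{-1}\|w\|_\tau$.

By (4.6), for $R\ge h_U$,

$$\Gamma(R)\le C\Big(\frac{h_U^2}{R^3}\|\rho\|_{\Omega_R(x)}+\frac{\|\xi\|_{\Omega_R(x)}}{R^3m(x)}+\frac{\alpha}{h_U^2R^2\sigma(h_U)^2}\Big).\tag{5.18}$$

Define $\mathcal M\phi(x)=\sup_{R\ge h_U}h_U^2R^{-3}\|\phi\|_{\Omega_R(x)}$. From (5.17) and (5.18) we obtain the pointwise estimate

$$|u_h-\pi u^\dagger|\le C\Big(\mathcal M\rho+\frac{\mathcal M\xi}{h_U^2m}+\frac\alpha{h_U^4\sigma(h_U)^2}\Big).\tag{5.19}$$

With $\phi$ extended by zero, $(\mathcal M\phi)^2$ is at most the convolution of $\phi^2$ with $64h_U^4(h_U+|\cdot|)^{-6}$. This kernel has $L^1$ norm at most $C$ and $L^{s/2}$ norm at most $Ch_U^{4/s-2}$. Young's convolution inequality gives

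$$\|\mathcal M\rho\|_{L^s}\le C\|\rho\|_{L^s},\qquad\|\mathcal M\xi\|_{L^s}\le Ch_U^{2/s-1}\|\xi\|.$$

By the stability of $\pi$, $\|\rho\|_{L^s}\le C\inf_{v\in U^h}\|u^\dagger-v\|_{L^s}$. Now (5.2) follows from (5.19) and $m\ge\sigma(h_U)$, and (5.3) follows from (5.19) and $m\ge|z|$. □

### 5.2. Uniqueness and quadratic growth

A second-order condition is usually a hypothesis in the error analysis of bilinear problems. When the control mesh is coarse enough for the noise, global quadratic growth follows from Lemma 5.2.

**Theorem 5.2.** *Let the assumptions of Theorem 5.1 hold with $\kappa$ sufficiently small, and let*

$$\max\{\delta,h^2\}\le h_U^3\sigma(h_U),\qquad\alpha\le h_U^4\sigma(h_U)^2.\tag{5.20}$$

*Then there is exactly one $\kappa$-admissible stationary point $u_h$. It is the global minimizer of (3.1), and*

$$J_h(v)-J_h(u_h)\ge c\,h_U^4\sigma(h_U)^2\|v-u_h\|^2\qquad\forall v\in K^h.\tag{5.21}$$

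*Proof.* It suffices to prove (5.21) for an arbitrary $\kappa$-admissible stationary point. By (5.18) and (5.20), $\Gamma(R)\le C(h_U/R)^2$ at every $x$. So Lemma 5.2 applies with $R_0$ equal to a fixed large multiple of $h_U$. For $x$ in a cell $\tau$ it gives

$$\|y_h-z\|_\tau+h_U^{-2}\|p\|_\tau\le Ch_U^3m(x).$$

Let $v\in K^h$, $\tilde w=v-u_h$ and $\eta=y_h(v)-y_h$. By the inverse estimate for $\tilde w$,

$$\|\tilde w(y_h-z)\|+h_U^{-2}\|\tilde wp\|\le C\|h_U^2m\tilde w\|.\tag{5.22}$$

The function $\eta$ satisfies

$$a(\eta,\phi)+(v\eta,\phi)=-(\tilde wy_h,\phi)\qquad\forall\phi\in V^h.\tag{5.23}$$

Apply Lemma 4.2 to $\tilde w$ and $\eta$ with $q=-v\eta-\tilde w(y_h-z)$. Using (5.22), we get

$$\|h_U^2m\tilde w\|\le C\|\eta\|+Ch_U^2\|h_U^2m\tilde w\|.$$

For small $\kappa$ it follows that $\|h_U^2m\tilde w\|\le C\|\eta\|$, and then (5.22) gives $\|\tilde wp\|\le\frac14\|\eta\|$.

By (3.2)(b) and (5.23), $(y_h-y_d,\eta)=-(\tilde w(y_h+\eta),p)$. Hence, by (3.2)(c),

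$$J_h(v)-J_h(u_h)=\tfrac12\|\eta\|^2+\tfrac\alpha2\|\tilde w\|^2+(\alpha u_h-y_hp,\tilde w)-(\tilde wp,\eta)\ge\tfrac14\|\eta\|^2.$$

Since $m\ge\sigma(h_U)$, this proves (5.21). □

## 6. Sharp Recovery Rates and Some Applications

### 6.1. Matching upper and lower bounds

Let $t=k+1$ and $2\le s\le\infty$. For $\delta>0$, define $r_\delta$ by

$$r_\delta^{\,t+3-2/s}\,\sigma(r_\delta)=\delta.\tag{6.1}$$

The left side is continuous and strictly increasing in the radius. Thus $r_\delta$ is well defined and tends to zero with $\delta$.

**Theorem 6.1.** *Assume (B), $u^\dagger\in W^{t,s}(\Omega)$ and $b_1+2\gamma\le u^\dagger\le b_2-2\gamma$. Let $\delta>0$ be sufficiently small.*

*(a) If $r_\delta\le h_U\le2r_\delta$, $h^2\le\delta$ and $0\le\alpha\le h_U^{t+4}\sigma(h_U)^2$, then (3.1) has a unique minimizer, and*

$$\|u_h-u^\dagger\|_{L^s}\le Cr_\delta^{\,t}.$$

*(b) For every $\varepsilon\in(0,\gamma]$ there are $c>0$, independent of $\delta$, and $v\in K$ such that*

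$$\|v-u^\dagger\|_{W^{t,s}}+\|v-u^\dagger\|_{L^\infty}\le\varepsilon,\qquad\|y(v)-z\|\le\delta,\qquad\|v-u^\dagger\|_{L^s}\ge cr_\delta^{\,t}.$$

*Thus the datum $y_d=z$ is consistent with both $u^\dagger$ and $v$, and every reconstruction method has error at least $cr_\delta^t/2$ for one of them.*

*Proof.* (a) Condition (5.1) is immediate for $k=0$. For $k\ge1$ it follows from $\|\rho\|_{L^\infty}\le Ch_U\|u^\dagger\|_{H^2}$. Since

$$h^2\le\delta\le h_U^{t+3-2/s}\sigma(h_U)\le h_U^3\sigma(h_U),$$

we have $h\le\kappa h_U$ and (5.20) for small $\delta$. Theorem 5.2 gives uniqueness, and each term in (5.2) is at most $Ch_U^t$.

(b) Let $r=r_\delta$. Choose $x$ with $M(x,r)=\sigma(r)$, and a disc $D=B_{cr}(x')\subset\Omega_r(x)$. Fix a four-dimensional subspace of $C_0^\infty(B_1(0))$. It contains a function $\phi$ with $\|\phi\|_{L^\infty}=1$ such that $\phi_r=\phi((\cdot-x')/(cr))$ satisfies

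$$(\phi_rz,\ell)=0\qquad\text{for all affine }\ell,$$

because these are only three linear conditions. Put $v=u^\dagger+\varepsilon'r^{t-2/s}\phi_r$. By scaling,

$$\|v-u^\dagger\|_{W^{t,s}}+\|v-u^\dagger\|_{L^\infty}\le C\varepsilon',\qquad\|v-u^\dagger\|_{L^s}\ge c\varepsilon'r^t.$$

In particular $v\in K$ for small $\varepsilon'$.

The function $\eta=y(v)-z$ solves $(L+v)\eta=-(v-u^\dagger)z$. Let $\psi\in H_0^1(\Omega)$ solve $(L+v)\psi=\eta$, and choose an affine $\ell$ with $\|\psi-\ell\|_D\le Cr^2\|\eta\|$. Then

$$\|\eta\|^2=-((v-u^\dagger)z,\psi-\ell)\le C\varepsilon'r^{t+3-2/s}\sigma(r)\|\eta\|=C\varepsilon'\delta\|\eta\|.$$

It remains to choose $\varepsilon'$ small, independently of $\delta$. □

For $k=0$, $s=\infty$ and $b_1=0$, part (a) shows that neither bound is active when $\delta$ is small. The minimizer then also solves the optimality system of [19], which has no upper bound.

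### 6.2. Uniform rates and conditional stability

For a source of finite type the meshes can be chosen without knowing $\sigma$. Fix $B>0$ and let

$$\mathcal U=\{v\in W^{t,s}(\Omega):\ \|v\|_{W^{t,s}}\le B,\ \ b_1+2\gamma\le v\le b_2-2\gamma\}.$$

**Theorem 6.2.** *Let $f$ be of type $\nu$, and put $\theta=t/(t+\nu+5-2/s)$.*

*(a) Let $\alpha=0$, $h^2\le\delta$ and $\delta^{\theta/t}\le h_U\le2\delta^{\theta/t}$, with $\delta>0$ sufficiently small. Then, uniformly in $u^\dagger\in\mathcal U$, every $\kappa$-admissible stationary point satisfies*

$$\|u_h-u^\dagger\|_{L^s}\le C\delta^\theta.\tag{6.2}$$

*(b) For all $v_1,v_2\in\mathcal U$,*

$$\|v_1-v_2\|_{L^s}\le C\|y(v_1)-y(v_2)\|^\theta.\tag{6.3}$$

*(c) Suppose that $A=I$, that $\Omega$ has a corner $x_c$ of angle $\omega<\pi/(\nu+2)$, and that $|f(x)|\le C|x-x_c|^\nu$. Suppose also that some $u^\dagger\ge0$ satisfies the inequalities defining $\mathcal U$ with a positive margin. Then, for small $\delta$, every reconstruction method has worst-case $L^s$ error at least $c\delta^\theta$ on $\mathcal U$, and the exponent in (6.3) is optimal.*

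*Proof.* (a) By Theorem 4.1, (B) and the bound $\sigma(h_U)\ge ch_U^{\nu+2}$ hold uniformly on $\mathcal U$. The hypotheses of Theorem 5.1 are checked as in Theorem 6.1(a), and (5.2) gives (6.2).

(b) Take $y_d=y(v_1)$ and a small $\delta>0$ with $\delta\ge\|y(v_1)-y(v_2)\|$. A minimizer $u_h$ satisfies (6.2) both for $u^\dagger=v_1$ and for $u^\dagger=v_2$, so $\|v_1-v_2\|_{L^s}\le C\delta^\theta$. Now let $\delta$ decrease to $\|y(v_1)-y(v_2)\|$. If this norm is not small, (6.3) holds because $\mathcal U$ is bounded.

(c) Use polar coordinates $(r,\varphi)$ at $x_c$, with $|\varphi|\le\omega/2$ on $\Omega$. Choose $\beta$ with $\nu+2<\beta<\pi/\omega$, and let $W=r^{\nu+2}\cos\beta\varphi$. On $\Omega$ we have $W\ge0$ and

$$(-\Delta+u^\dagger)W\ge(\beta^2-(\nu+2)^2)\,r^\nu\cos\beta\varphi\ge c|f|.$$

The maximum principle gives $|z|\le CW$, so $\sigma(r)\le Cr^{\nu+2}$. Hence $r_\delta^t\ge c\delta^\theta$, and Theorem 6.1(b) applies with $\varepsilon$ below the margin. □

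The conditions on $f$ and $\Omega$ in (c) hold with $\nu=0$ for every bounded $f\ge c>0$ on a polygon with an acute angle. For an integer $\nu\ge1$ they hold, at a sufficiently sharp corner, for every nonzero homogeneous polynomial of degree $\nu$ in $x-x_c$.

For bounded $f\ge c>0$, (6.2) gives the $L^2$ rate $\delta^{1/5}$ for $u^\dagger\in H^1(\Omega)$ with piecewise constant controls. It gives $\delta^{1/3}$ for $u^\dagger\in H^2(\Omega)$ with piecewise linear controls. If only the weighted error matters, take $\alpha=0$, $h^2\le\delta$ and $h_U\approx\delta^{1/(t+2)}$. For $u^\dagger\in\mathcal U$ and any source of finite type, (5.3) then gives

$$\|z(u_h-u^\dagger)\|\le C\delta^{t/(t+2)}.$$

Finally, (6.3) improves the estimate for the $H^1$-penalized scheme of [12] itself, in two dimensions and for sources of finite type. Let $u^\dagger\in H^2(\Omega)$, and let $q_h$ be a minimizer of that scheme with penalty parameter $\delta^2$ and $h^2\approx\delta$. By [12, Lemma 3.2], $\|\nabla q_h\|\le C$ and $\|y_h(q_h)-z\|\le C\delta$. By (3.3), $\|y(q_h)-z\|\le C\delta$. The bounds imposed in [12] are nonnegative and finite, so they lie strictly inside an admissible interval $[b_1,b_2]$. Therefore (6.3) with $t=1$ and $s=2$ yields

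$$\|q_h-u^\dagger\|\le C\delta^{1/(\nu+5)}.$$

For bounded $f\ge c>0$ this replaces $\delta^{1/20}$ by $\delta^{1/5}$, and the estimate also covers sources that change sign.
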